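# Least denominators of generalized inverses that specialize at all real values of two parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how small the denominator of a parametric generalized inverse can be, if it has to remain valid at every real parameter value where the rank does not drop. For a real polynomial matrix $A$ of rank $r$ and degree $\delta$, the Moore–Penrose inverse has this property with a denominator of degree at most $2r\delta$, twice the bound of Cramer's rule. We compare it with all rational solutions of $AXA=A$. For two parameters and a rank that is constant on the real plane, we prove that the degree needed in the worst case is exactly $2k$, where $k$ is the largest integer with $2k(k+1)\le r(r+1)\delta^2$. For large rank the factor $2$ therefore becomes $\sqrt2$. If $r\ge4$ and the rank does not drop at the real points at infinity either, the numerator can be taken of degree at most $2k-\delta$. In contrast, degree $2r\delta$ is unavoidable for some two-parameter matrices with real rank drops and, when $\delta\ge2$, for some matrices of constant real rank in $3r$ parameters. We apply the results to elliptic systems with constant coefficients in three variables.

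**Keywords:** Moore–Penrose inverse, inner inverse, specialization, degree bound, sum of squares, Hilbert function

**MSC 2020:** 15A09, 15A54, 14P05, 13D40, 68W30

## 1. Introduction

A linear system that depends on parameters is often solved once, symbolically, so that the solution can be evaluated afterwards. If the system $Ax=b$ is consistent, any matrix $X$ with $AXA=A$ gives the solution $Xb$. Such an $X$ is called an inner inverse. We would like it to have low degree, and also to have no real poles apart from those that a drop in the rank of $A$ forces.

Each of the two classical choices meets one of these requirements. Let $A$ have rank $r$ and entries of degree at most $\delta$. Cramer's rule divides by one $r\times r$ minor, of degree at most $r\delta$, and this minor may vanish where the rank is still $r$. The Moore–Penrose inverse $A^\dagger$ [12] divides by the sum of the squares of all the $r\times r$ minors. It has no superfluous real poles, but the degree bound doubles.

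Is the doubling necessary? The answer depends on the number of parameters and on whether the rank drops at some real point. For two parameters and constant real rank, it lies between the two classical bounds, and we determine it exactly.

### 1.1. Background

Closed forms for $A^\dagger$ come from the Cayley–Hamilton theorem [7] and from minors [2]. The construction of an inner inverse from a linear combination of minors is due to Bhaskara Rao [3]. Sendra [17] proves, over any Moore–Penrose field, the bounds $2r\delta$ and $(2r-1)\delta$ for the denominator and the numerator of $A^\dagger$. She also proves that the admissible values where specialization fails are exactly those where the rank drops. Our question comes from reading these two results together. We know of no earlier general bound below $2r\delta$, in more than one parameter, for an inner inverse with the same specialization property.

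The same doubling appears in the potentials that Raiţă [14] built from $A^\dagger$ for differential operators of constant rank. Arroyo-Rabasa and Simental [1] lowered the order of a potential to $r\delta$. Our lower bounds show that no such halving is possible for inverses.

The closest methods come from the theory of sums of squares. Blekherman, Gouveia and Pfeiffer [4] bound degrees on finite sets by counting the signs of a quadratic form. Blekherman, Smith and Velasco [6, Prop. 3.2(i)] apply this count to reduced sets of non-real points in uniform position; see also [5]. For rank-drop sets of that kind, their inequality already indicates the threshold that we find. We use their count, and what we add for the upper bound is a control of all the subschemes of the rank-drop locus. This gives strict positivity with no assumption of general position. The idea of obtaining lower bounds by perturbing isolated real points is also present in [6].

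### 1.2. Contributions

Our main result is Theorem 3. For real matrices in two parameters whose rank equals $r$ on all of $\mathbb R^2$, it gives the worst-case least degree of a denominator without real zeros, for every $r$ and $\delta$. This degree is within $3$ of $\sqrt{2r(r+1)}\,\delta$ and does not depend on the size of the matrix. Theorem 9 also bounds the numerator, when $r\ge4$ and the rank does not drop at the real points at infinity.

Proposition 4 shows that neither hypothesis of Theorem 3 can be removed. If real rank drops are allowed, or if there are $3r$ parameters and $\delta\ge2$, the Moore–Penrose degree is optimal in the worst case among all inner inverses without superfluous real poles.

Section 2 fixes the setting and states the main theorem. Sections 3 and 4 prove its two halves. Section 5 turns the upper bound into an algorithm, and Section 6 applies it to elliptic systems.

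## 2. Inner inverses over a parametric field

### 2.1. Notation

Let $P=\mathbb R[u_1,\dots,u_\ell]$, and let $P_{\le t}$ be its subspace of polynomials of total degree at most $t$. The matrix $A\in P^{m\times n}$ has entries of degree at most $\delta$, where $\delta\ge1$, and rank $r\ge1$ over $\mathbb R(u_1,\dots,u_\ell)$. Its *minors* are always the $r\times r$ minors $\det A[I,J]$, and $\mathfrak I(A)$ is the ideal that they generate. For a rational matrix $X$, we write $\operatorname{den}(X)$ for the least common denominator of its entries. The *exceptional set* is
$$\mathcal E(A)=\{\alpha\in\mathbb R^\ell:\operatorname{rank}A(\alpha)<r\}.$$

When $\ell=2$ we also use $R=\mathbb R[u_0,u_1,u_2]$ and the homogenization $A^h=u_0^\delta A(u_1/u_0,u_2/u_0)$. We define the integers $N$ and $k=k(r,\delta)\ge0$ by
$$N=\frac{r(r+1)}2\,\delta^2,\qquad k(k+1)\le N<(k+1)(k+2).\tag{1}$$
In particular,
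$$\sqrt{2r(r+1)}\,\delta-3<2k<\sqrt{2r(r+1)}\,\delta.\tag{2}$$

### 2.2. Faithful inverses

**Definition 1.** An inner inverse $X$ of $A$ over $\mathbb R(u_1,\dots,u_\ell)$ is *faithful* if $\operatorname{den}(X)$ has no real zero outside $\mathcal E(A)$. We write $\mu(A)$ for the least degree of the denominator of a faithful inner inverse.

A faithful $X$ specializes to an inner inverse of $A(\alpha)$ at every real $\alpha\notin\mathcal E(A)$. If $A$ has full column rank, an inner inverse is the same as a left inverse. We do not impose the other three Penrose conditions.

The next lemma is known. Part (a) is the construction of [3], and part (b) is the trace argument of [17].

**Lemma 2 (denominators and minors).**

(a) *If $q=\sum\omega_{IJ}\det A[I,J]$, then $AYA=qA$ for*
$$Y=\sum_{I,J}\omega_{IJ}\,Y_{IJ},\tag{3}$$
*where the $n\times m$ matrix $Y_{IJ}$ has $\operatorname{adj}A[I,J]$ in rows $J$ and columns $I$, and zeros elsewhere.*

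(b) *The denominator of any inner inverse vanishes at every $\zeta\in\mathbb C^\ell$ with $\operatorname{rank}A(\zeta)<r$.*

*Proof.* Take a full rank factorization $A=BC$ over the field of fractions. Then $\operatorname{adj}A[I,J]=\operatorname{adj}C[:,J]\cdot\operatorname{adj}B[I,:]$, so $AY_{IJ}A=\det A[I,J]\cdot A$. This gives (a).

If $AXA=A$, then $XA$ is idempotent of rank $r$, and its trace is $r$. At a point $\zeta$ where $X$ is defined, $X(\zeta)A(\zeta)$ is again idempotent with trace $r$. So $A(\zeta)$ has rank $r$. ∎

Taking for $q$ the sum of the squares of the minors recovers $\mu(A)\le2r\delta$. When $\ell=1$, the greatest common divisor of the minors lies in $\mathfrak I(A)$, and so $\mu(A)\le r\delta$. The first case that needs a new argument is $\ell=2$.

**Theorem 3 (the least denominator in two parameters).** *Let $r,\delta\ge1$. Among the real polynomial matrices $A$ in two parameters, of any size, with rank $r$, degree at most $\delta$ and $\mathcal E(A)=\emptyset$,*
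$$\max\mu(A)=2k(r,\delta).$$
*The maximum is attained by a matrix of size $(r+1)\times r$.*

The proof occupies Sections 3 and 4. The table gives some values of $2k(r,\delta)$, with the Moore–Penrose bound $2r\delta$ in parentheses.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=10$ | $r=20$ |
|---|---|---|---|---|---|---|
| $\delta=1$ | 0 (2) | 2 (4) | 4 (6) | 4 (8) | 12 (20) | 28 (40) |
| $\delta=2$ | 2 (4) | 6 (8) | 8 (12) | 10 (16) | 28 (40) | 56 (80) |
| $\delta=5$ | 8 (10) | 16 (20) | 22 (30) | 30 (40) | 72 (100) | 142 (200) |

The pseudoinverse does reach its bound in this class. For the block diagonal matrix with blocks $(1,ju_1^\delta)^{\mathsf T}$, $1\le j\le r$, its denominator is $\prod_j(1+j^2u_1^{2\delta})$.

**Example 1 (an extremal matrix with $r=\delta=2$).** Let
$$Q_0=3u_1^2+3u_2^2-2,\qquad Q_1=3-2u_1^2+3u_2^2,\qquad Q_2=3+3u_1^2-2u_2^2,$$
and put $\sigma=Q_0+Q_1+Q_2$. The three sums $Q_i+Q_j$, $i\ne j$, are positive on $\mathbb R^2$. The matrices
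$$A=\begin{pmatrix}Q_1&0\\0&Q_2\\Q_0&Q_0\end{pmatrix},\qquad X=\frac1{Q_1+Q_2}\begin{pmatrix}Q_0+Q_1&0\\0&Q_0+Q_2\end{pmatrix}^{-1}\begin{pmatrix}\sigma&-Q_0&Q_2\\-Q_0&\sigma&Q_1\end{pmatrix}$$
satisfy $XA=I$. Hence $\mathcal E(A)=\emptyset$ and $\mu(A)\le6$.

The rank drops at twelve complex points, which form one orbit under the signed permutations of $u_0,u_1,u_2$. Suppose that a positive polynomial of degree at most four vanishes on them. We homogenize it to degree four and average over the group. The result is a combination of $\sigma^2$ and $\tau=Q_0Q_1+Q_0Q_2+Q_1Q_2$. It is a multiple of $\tau$, because $\sigma$ does not vanish on the orbit. But $\tau(0,0)=-3$ and $\tau(1,1)=48$, a contradiction. Thus $\mu(A)=6$.

### 2.3. Where the Moore–Penrose degree is optimal

**Proposition 4 (both hypotheses are needed).** *Let $r\ge1$.*

(a) *For every $\delta\ge1$ there is a matrix of rank $r$ and degree $\delta$ in two parameters with $\mathcal E(A)$ finite and $\mu(A)=2r\delta$.*

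(b) *For every $\delta\ge2$ there is a matrix of rank $r$ and degree $\delta$ in $3r$ parameters with $\mathcal E(A)=\emptyset$ and $\mu(A)=2r\delta$.*

*Proof.* (a) Choose $f_1,\dots,f_r\in\mathbb R[u_1]$ of degree $\delta$ with $r\delta$ distinct real roots in total. Let $A$ be block diagonal with blocks $(f_j,u_2)^{\mathsf T}$. Then $\mathcal E(A)$ consists of $r\delta$ points of the line $u_2=0$. By Lemma 2(b), these are exactly the real zeros of the denominator $q$ of a faithful inverse. Their complement is connected, so $q$ does not change sign. The nonzero polynomial $q(u_1,0)$ therefore has $r\delta$ multiple roots, and $\deg q\ge2r\delta$.

(b) Take parameters $x_j,y_j,w_j$ for $1\le j\le r$, and put
$$z_j=x_j+\sqrt{-1}\,y_j,\qquad t_j=z_j\bar z_j,\qquad g_j=t_j-w_j^2-1.$$
Let $A$ be block diagonal with blocks $(\operatorname{Re}z_j^\delta,\operatorname{Im}z_j^\delta,g_j)^{\mathsf T}$. No block vanishes at a real point.

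Let $q>0$ be the denominator of a faithful inverse $X$. Since $XA=I$, we have $q\in(z_j^\delta,\bar z_j^\delta,g_j)$ for every $j$. These ideals are invariant under the rotations of each plane $(x_i,y_i)$ and the sign changes of each $w_i$. Averaging $q$ over this group gives a positive polynomial $Q(t_1,\dots,t_r,w_1^2,\dots,w_r^2)$ in the same ideals, with $2\deg Q\le\deg q$.

Put $\widetilde Q(t)=Q(t_1,\dots,t_r,t_1-1,\dots,t_r-1)$. It is positive when all $t_j\ge1$, so it is nonzero. Modulo $g_1,\dots,g_r$, the complex polynomial ring is free over $\mathbb C[z,\bar z]$, with the squarefree monomials in $w$ as a basis. Hence $\widetilde Q(z_1\bar z_1,\dots,z_r\bar z_r)$ lies in each monomial ideal $(z_j^\delta,\bar z_j^\delta)$ of $\mathbb C[z,\bar z]$. So $(t_1\cdots t_r)^\delta$ divides $\widetilde Q$, and $\deg q\ge2r\delta$. ∎

## 3. The upper bound

From now on $\ell=2$. By Lemma 2(a), it is enough to find a positive polynomial of degree $2k$ in $\mathfrak I(A)$.

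### 3.1. A count of signs

Let $v_\kappa$ be the column of all monomials of degree at most $\kappa$. If $G$ is positive definite, then $v_\kappa^{\mathsf T}Gv_\kappa$ is positive on $\mathbb R^2$, and its homogenization is a positive definite form of degree $2\kappa$. For an ideal $\mathfrak b\subset P$, let $h_{\mathfrak b}(t)$ be the dimension of the image of $P_{\le t}$ in $P/\mathfrak b$.

The following is the count of [4, 6], in a form that allows non-reduced ideals.

**Lemma 5 (positive elements of an ideal).** *Let $\mathfrak a\subset P$ be an ideal of finite codimension without real zeros. Suppose that*
$$2h_{\mathfrak b}(\kappa)>\dim P/\mathfrak b$$
*for every proper ideal $\mathfrak b\supseteq\mathfrak a$. Then $v_\kappa^{\mathsf T}Gv_\kappa\in\mathfrak a$ for some positive definite $G$.*

*Proof.* The polynomials $v_\kappa^{\mathsf T}Gv_\kappa$ with $G$ positive definite form an open convex cone in $P_{\le2\kappa}$. Suppose that it misses $\mathfrak a$. Then some linear functional $\Lambda$ is positive on the cone and zero on $\mathfrak a\cap P_{\le2\kappa}$. We extend $\Lambda$ to $P$ so that it vanishes on $\mathfrak a$. By continuity, $\Lambda(f^2)\ge0$ for $f\in P_{\le\kappa}$.

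The set $\mathfrak b=\{f:\Lambda(fP)=0\}$ is a proper ideal containing $\mathfrak a$, and the bilinear form $\Lambda(fg)$ is nondegenerate on $P/\mathfrak b$. This algebra is a product of local Artinian rings with residue field $\mathbb C$. By Hensel's lemma it contains a square root of $-1$. Multiplication by that element changes the sign of the form, so the form has as many negative as positive squares.

A subspace on which the form is nonnegative therefore has dimension at most $\frac12\dim P/\mathfrak b$. The image of $P_{\le\kappa}$ is such a subspace, which contradicts the hypothesis. ∎

### 3.2. Restriction to a line

We will check the hypothesis of Lemma 5 on a general line. Let $T=\mathbb R[x,y]$, and let $\mathfrak q\subset T$ be generated by $s$ forms of the same degree $e\ge1$ without a common factor. Their syzygy module is free of rank $s-1$, so there is an exact sequence
$$0\to\bigoplus_{i=1}^{s-1}T(-e-d_i)\to T(-e)^s\to T\to T/\mathfrak q\to0,\qquad d_i\ge0.$$
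Let $H(t)=\dim(T/\mathfrak q)_t$, which is zero for large $t$. Counting dimensions gives
$$\sum_id_i=e,\qquad H(t)=\begin{cases}t+1,&0\le t\le e-1,\\ \sum_i\max(e+d_i-1-t,\,0),&t\ge e-1.\end{cases}\tag{4}$$

**Lemma 6 (the colength of the minors).** *Let $\bar A$ be a matrix of rank $r$ whose entries are binary forms of degree $\delta$. Let $\mathfrak q$ be generated by its minors divided by their greatest common divisor, and suppose that these quotients have degree $e\ge1$. Then $\dim T/\mathfrak q\le e(e+\delta)/2$.*

*Proof.* Let $K$ be the field of fractions of $T$. The $s$ minors are the coordinates of a tensor $\xi\otimes\xi'\in\bigwedge^rK^m\otimes\bigwedge^rK^n$, where $\xi$ represents the column space and $\xi'$ the row space.

Consider the linear equations saying that a tensor is killed by the exterior product with every column in the first factor, and with every row in the second. Their solution space is the line spanned by $\xi\otimes\xi'$, so they have rank $s-1$. Their nonzero coefficients are entries of $\bar A$, up to sign. We thus have $s-1$ independent syzygies of degree $\delta$, which forces $d_i\le\delta$ for all $i$. By (4),
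$$\dim T/\mathfrak q=\binom{e+1}2+\sum_i\binom{d_i}2\le\frac{e(e+1)}2+\frac{e(\delta-1)}2.\qquad∎$$

The next lemma says that a single numerical inequality controls all the quotients of $T/\mathfrak q$.

**Lemma 7 (more than half of every quotient).** *Let $\mathfrak q$ be as in (4), and let $\kappa\ge0$ satisfy $(\kappa+1)(\kappa+2)>\dim T/\mathfrak q$. Then the Hilbert function $H'$ of any nonzero graded quotient of $T/\mathfrak q$ satisfies*
$$\sum_{t\le\kappa}H'(t)>\sum_{t>\kappa}H'(t).$$

*Proof.* For a nonzero space $V$ of binary forms of one degree, $\dim(xV+yV)>\dim V$. So $H'(t)=t+1$ up to some degree, and $H'$ is non-increasing from that degree on. Each nonempty level set $\{t:H'(t)\ge j\}$ is therefore an interval $[j-1,\beta'_j]$. Write $[j-1,\beta_j]$, $1\le j\le e$, for the level sets of $H$. Then $\beta'_j\le\beta_j$.

By (4), $H$ decreases strictly from $t=e-1$ until it reaches zero. Hence $\beta_e=e-1$ and $\beta_{j+1}\ge\beta_j-1$. It follows that the summands of
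$$\phi(p)=\sum_{j=1}^p(2\kappa+2-j-\beta_j)=p(2\kappa+3-p)-\sum_{j=1}^p(\beta_j-j+2)$$
in its first expression are non-increasing in $j$.

We claim that $\phi(p)>0$ for $1\le p\le\min(e,\kappa+1)$. If $e\le\kappa+1$, the smallest summand is $2\kappa+3-2e>0$. Otherwise
$$\phi(\kappa+1)\ge(\kappa+1)(\kappa+2)-\dim T/\mathfrak q>0,$$
and the claim follows from concavity and $\phi(0)=0$.

Now put $p=H'(\kappa+1)$. If $p=0$, there is nothing to prove. If $p=\kappa+2$, then $2\sum_{t\le\kappa}H'(t)=(\kappa+1)(\kappa+2)$, and the hypothesis gives the result.

In the remaining case $1\le p\le\min(e,\kappa+1)$, and $H'(t)\le p$ for $t>\kappa$. The levels $j>p$ then contribute only to the left side of the inequality. A level $j\le p$ contributes $\kappa+2-j$ to the left side and $\beta'_j-\kappa$ to the right side. The difference of the two sides is therefore at least $\phi(p)>0$. ∎

### 3.3. The denominator

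**Theorem 8 (a positive denominator).** *Let $\ell=2$ and $\mathcal E(A)=\emptyset$. Let $c_0$ be the greatest common divisor of the minors, with its sign chosen so that it is positive, and put $\gamma=\deg c_0$. Then $\kappa=k-\gamma/2$ is a nonnegative integer, and there is a positive definite $G$ with*
$$q=c_0\,v_\kappa^{\mathsf T}Gv_\kappa\in\mathfrak I(A).$$
*In particular $\mu(A)\le2k$.*

*Proof.* The polynomial $c_0$ has no real zeros, so it has constant sign and even degree. By (2) we have $2k+3>(r+1)\delta$, that is,
$$2k+2\ge(r+1)\delta.\tag{5}$$
Hence $2k\ge r\delta-1\ge\gamma-1$, and $\kappa\ge0$ by parity.

Write the minors of $A^h$ as $cf_1,\dots,cf_s$, where the $f_i$ have no common factor and $c(1,u_1,u_2)=c_0$. The $f_i$ have a common degree $e\le r\delta-\gamma$ and finitely many common zeros in $\mathbb P^2(\mathbb C)$. Let $\mathfrak a\subset P$ be generated by their dehomogenizations. Then $\mathfrak I(A)=c_0\mathfrak a$, and $\mathfrak a$ has finite codimension and no real zeros. If $e=0$, then $\mathfrak a=P$ and we are done. So let $e\ge1$.

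By (5),
$$\kappa+1\ge(k+1)\Bigl(1-\frac\gamma{r\delta}\Bigr)\ge\frac{(k+1)e}{r\delta},\qquad \kappa+2\ge(k+2)\Bigl(1-\frac\gamma{(r+1)\delta}\Bigr)\ge\frac{(k+2)(e+\delta)}{(r+1)\delta}.$$
Multiplying and using (1), we obtain
$$(\kappa+1)(\kappa+2)>e(e+\delta)/2.\tag{6}$$

Choose a real linear form $L$ that does not divide $c$ and does not vanish at any common zero of the $f_i$. Identify $T$ with $R/(L)$, and let $\mathfrak q$ be generated by the images of the $f_i$. The restriction of $A^h$ to $L=0$ has rank $r$, and $\mathfrak q$ is its ideal in the sense of Lemma 6. By that lemma and (6), $\mathfrak q$ satisfies the hypothesis of Lemma 7.

Let $\mathfrak b\supseteq\mathfrak a$ be a proper ideal, and let $\mathfrak b^h\subset R$ be its homogenization. The ring $R/\mathfrak b^h$ has Hilbert function $h_{\mathfrak b}$. Its associated primes correspond to the zeros of $\mathfrak b$, so $L$ is not a zero divisor on it. Hence $R/(\mathfrak b^h,L)$ has Hilbert function $h_{\mathfrak b}(t)-h_{\mathfrak b}(t-1)$.

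This last ring is a nonzero quotient of $T/\mathfrak q$, because every $f_i$ lies in $\mathfrak b^h$. Lemma 7 gives $2h_{\mathfrak b}(\kappa)>\dim P/\mathfrak b$, and Lemma 5 provides $G$. Finally, Lemma 2(a) gives a faithful inverse $Y/q$. ∎

### 3.4. The numerator

Theorem 8 does not bound the weights in (3). Under an assumption at infinity we can bound the numerator directly.

**Theorem 9 (numerator and denominator).** *Let $\ell=2$ and $r\ge4$, and suppose that $A^h$ has rank $r$ at every point of $\mathbb R^3\setminus\{0\}$. Then there are a positive definite form $q$ of degree $2k$ and a real matrix $Y$ of forms of degree $2k-\delta$ such that $A^hYA^h=qA^h$.*

The proof uses the following standard facts on sheaves over $\mathbb P^2(\mathbb C)$; see [11].

- The kernel of a map of vector bundles is locally free, and a torsion-free sheaf is locally free off a finite set.
- Line bundles have $H^1=0$, and $H^i(\mathcal V)$ is dual to $H^{2-i}(\mathcal V^\vee(-3))$ for a bundle $\mathcal V$.
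- A bundle of rank two satisfies $\mathcal V^\vee\cong\mathcal V(-c_1(\mathcal V))$.
- A bundle of rank $r$ on a line that is generated by a space of sections is generated by $r+1$ general members of that space.

*Proof.* Write $A$ for $A^h$, and keep the notation $c,f_i$ of the previous proof. After a real change of coordinates, no common zero of the $f_i$ lies on $u_0=0$. Also $u_0\nmid c$, since $c$ has no real projective zero.

Let $q$ be the homogenization of the polynomial of Theorem 8. It is positive definite. It lies locally in the ideal of minors at every point, because on $u_0=0$ that ideal is generated by $c$. Put $t=2k-\delta$. By Lemma 2(a) with local weights, $qA$ is a section of the image sheaf of
$$\Phi:\mathcal O(t)^{n\times m}\to\mathcal O(t+2\delta)^{m\times n},\qquad Y\mapsto AYA.$$
We show that every global section of this image lifts. The real part of a lift of $qA$ is then the required $Y$. For $r\ge4$ we have $2r(r+1)\ge(r+2)^2$, so (2) gives
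$$t\ge(r+1)\delta-2.\tag{7}$$

Let $\mathcal F$ and $\mathcal K$ be the image and the kernel of $A:\mathcal O^n\to\mathcal O(\delta)^m$. Define $\mathcal F'$ and $\mathcal K'$ in the same way from $A^{\mathsf T}$, and put $a=c_1(\mathcal F)$, $b=c_1(\mathcal F')$. These numbers are nonnegative. The matrix induces an injection $\mathcal F\to\mathcal F'^\vee(\delta)$ between sheaves of rank $r$, so $a+b\le r\delta$.

On a general line, $\mathcal K$ and $\mathcal K'$ split with degrees in $[-a,0]$ and $[-b,0]$. By (7), the bundle $(\mathcal K\otimes\mathcal K')^\vee(-t-3)$ has no nonzero sections on such a line, and hence none on the plane. By duality,
$$H^2(\mathcal K\otimes\mathcal K'(t))=0.\tag{8}$$

We claim next that $H^1(\mathcal K(t))=0$. This is clear if $n\le r+1$, since $\mathcal K$ is then zero or a line bundle. Otherwise, after a general constant change of columns, the first $r+1$ columns generate $\mathcal F$ along a line, and so off a finite set. Their sheaf of relations is $\mathcal O(-a)$.

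For $j>r+1$, let $\mathcal K_j$ be the sheaf of relations among these columns and column $j$. It is a bundle of rank two with $c_1=-a$, so $H^1(\mathcal K_j(t))$ is dual to $H^1(\mathcal K_j(a-t-3))$. The latter is a quotient of the space of sections of a subsheaf of $\mathcal O(\delta+a-t-3)^m$, and that space is zero by (7).

The sum $\sum_j\mathcal K_j\subseteq\mathcal K$ is the quotient of $\bigoplus_j\mathcal K_j$ by $\mathcal O(-a)^{n-r-2}$. Since $H^2(\mathcal O(t-a))=0$, its twist by $t$ has $H^1=0$. It equals $\mathcal K$ off a finite set, and the claim follows. By symmetry, $H^1(\mathcal K'(t))=0$.

Now factor $\Phi$ as
$$\mathcal O^n\otimes\mathcal O^m(t)\to\mathcal F\otimes\mathcal O^m(t)\to\operatorname{Im}\Phi.$$
The first map is surjective on sections by the claim. The kernel of the second contains $\mathcal F\otimes\mathcal K'(t)$ with a quotient of finite support, namely the torsion of $\mathcal F\otimes\mathcal F'(t)$. Finally, $H^1(\mathcal F\otimes\mathcal K'(t))=0$ by (8), the claim and the exact sequence
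$$0\to\mathcal K\otimes\mathcal K'\to\mathcal K'^{\,n}\to\mathcal F\otimes\mathcal K'\to0.$$
So the second map is also surjective on sections. ∎

## 4. The lower bound

We construct the rank-drop set first and the matrix afterwards. The set consists essentially of conjugate pairs close to points of a real grid. The numbers of points on the vertical lines give it the Hilbert function of a rank-drop set. The numbers on the horizontal lines exclude nonnegative polynomials of low degree.

### 4.1. Points on vertical lines

For a finite set $Z\subset\mathbb C^2$, let $h_Z(t)$ be the dimension of the space of functions on $Z$ given by complex polynomials of degree at most $t$. It increases strictly until it reaches $|Z|$. Put
$$\chi_Z(z)=\sum_{t\ge0}\bigl(h_Z(t)-h_Z(t-1)\bigr)z^t,\qquad [a_1,\dots,a_p]=\sum_{j=1}^pz^{j-1}(1+z+\dots+z^{a_j-1}).$$
For a strictly decreasing sequence, the last polynomial has degree $a_1-1$.

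Consider the sequence
$$\lambda_j=(r+1)\delta+1-j-\lceil j/r\rceil,\qquad1\le j\le r\delta.$$
It lists, in decreasing order, the positive integers below $(r+1)\delta$ that are not divisible by $r+1$. Its sum is $N$, and summing geometric series gives
$$(1-z)^2[\lambda_1,\dots,\lambda_{r\delta}]=1-(r+1)z^{r\delta}+rz^{(r+1)\delta}.\tag{9}$$

The classical way of realizing this Hilbert function is to put $\lambda_j$ points on the $j$-th line; see [15]. Each odd $\lambda_j$ would then force a real point, so we modify the sequence.

Pair its odd terms consecutively, starting from the largest. In each pair, subtract one from the larger term and add one to the smaller. Call the result $(\nu_j)$. Consecutive odd terms differ by two, or by four if an odd multiple of $r+1$ lies between them. So the sequence splits into runs of the following types, with $s$ even.

| Type | Run of $\lambda$ | Run of $\nu$ |
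|---|---|---|
| (a) | $s$ | $s$ |
| (b) | $s+1,\ s-1$ | $s,\ s$ |
| (c) | $s+1,\ s,\ s-1$ | $s,\ s,\ s$ |
| (d) | $s+1,\ s,\ s-2,\ s-3$ | $s,\ s,\ s-2,\ s-2$ |

If $N$ is odd, there is also a final term $1$, which is unpaired and unchanged. The sequence $\nu$ is non-increasing, and each of its tail sums is at least the corresponding tail sum of $\lambda$.

**Lemma 10 (the Hilbert function).** *Let $Z\subset\mathbb C^2$ consist of $\nu_j$ points on the line $u_1=j$, for $1\le j\le r\delta$. Let $\sigma_j$ be the sum of the second coordinates of the points on that line. Suppose that, in each run of type (c), the three sums are not in arithmetic progression. Then $\chi_Z=[\lambda_1,\dots,\lambda_{r\delta}]$.*

*Proof.* Call a *block* the set $B$ of points on all the lines that carry a given even number $s$ of points. There are $w\le3$ such lines. Let $\pi$ be the product of their equations. Put $t_0=s-1$ if $w\le2$, and $t_0=s$ if $w=3$.

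A polynomial of degree at most $t_0$ that vanishes on $B$ is divisible by $\pi$. This is clear in degrees below $s$. For $w=3$ and degree $s$, let $\theta$ be the coefficient of $u_2^s$. On the line $u_1=j$, the coefficient of $u_2^{s-1}$ is $-\theta\sigma_j$, and it is also an affine function of $j$. So $\theta=0$, and the polynomial vanishes on the three lines.

Thus the increments of $h_B$ are $\min(t+1,w)$ for $t\le t_0$. They add up to $|B|$ when $w=1$ or $w=3$, and to $|B|-1$ when $w=2$. For $w=1,2,3$ we get, respectively,
$$\chi_B=[s],\qquad\chi_B=[s+1,s-1],\qquad\chi_B=[s+1,s,s-1].$$

Let $Z'$ be the part of $Z$ on the later lines. We claim that
$$\chi_{B\cup Z'}=\chi_B+z^w\chi_{Z'}\qquad\text{if }\deg\chi_{Z'}\le s-2.\tag{10}$$
The difference $h_{B\cup Z'}(t)-h_B(t)$ is the dimension of the restriction to $Z'$ of the polynomials of degree at most $t$ that vanish on $B$. The multiples of $\pi$ contribute $h_{Z'}(t-w)$. For $t\le t_0$ there are no other such polynomials. For $t>t_0$ we have $t-w\ge s-2$, so the multiples of $\pi$ already give all functions on $Z'$. This proves (10).

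We now add the runs one at a time, starting from the last. A final single point has $\chi=[1]$. By induction, $\chi_{Z'}$ is the bracket of the later terms of $\lambda$. In types (a), (b) and (c) these terms are at most $s-1$, so (10) applies and gives the assertion.

In type (d) the later terms are at most $s-4$. Adding the block with $s-2$ points per line gives $[s-1,s-3,\dots]$, which has degree $s-2$. A second use of (10) gives $[s+1,s-1,s-1,s-3,\dots]$. This is the required bracket, because $[s-1,s-1]=[s,s-2]$. ∎

### 4.2. From points to a matrix

We use the Hilbert–Burch theorem [8, Thm. 20.15] in the following form. The ideal in $R$ of a nonempty finite set invariant under conjugation has a minimal graded free resolution $0\to F_1\to F_0$, with $\operatorname{rank}F_0=\operatorname{rank}F_1+1$. It is generated by the maximal minors of the map $F_1\to F_0$. The cancellation of common summands in the next proof is a standard device; see [9].

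**Lemma 11 (realization).** *Let $Z\subset\mathbb C^2$ be invariant under conjugation, with $\chi_Z=[\lambda_1,\dots,\lambda_{r\delta}]$. Fix disjoint neighbourhoods of its points. Then there is a real $(r+1)\times r$ matrix of ternary forms of degree $\delta$ whose rank drops at exactly one point in each neighbourhood, and nowhere else in $\mathbb P^2(\mathbb C)$.*

*Proof.* The polynomial (9) determines the differences between the graded Betti numbers of $Z$. Hence, for some graded free module $F$,
$$F_0=R(-r\delta)^{r+1}\oplus F,\qquad F_1=R(-(r+1)\delta)^r\oplus F.$$
Write the map $F_1\to F_0$ in blocks $M_{ij}$. By minimality, $M_{22}:F\to F$ is strictly triangular when the basis is ordered by degree. So $M_{22}+\varepsilon I$ is invertible over $R$ for real $\varepsilon\ne0$. Put
$$M_\varepsilon=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}+\varepsilon I\end{pmatrix},\qquad A_\varepsilon=M_{11}-M_{12}(M_{22}+\varepsilon I)^{-1}M_{21}.$$
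Then $A_\varepsilon$ is a real $(r+1)\times r$ matrix of forms of degree $\delta$. It fails to be injective at the same points as $M_\varepsilon$.

At a point of $Z$ the local ideal is minimally generated by two elements, so $M_0$ has a kernel of dimension one there. A local Schur complement reduces $M_\varepsilon$ to a column of two functions, analytic in the point and in $\varepsilon$. For $\varepsilon=0$ they generate the maximal ideal. By the implicit function theorem, they have exactly one common zero near the point when $\varepsilon$ is small. Away from $Z$, the matrix $M_\varepsilon$ remains injective for small $\varepsilon$, by compactness. ∎

### 4.3. Points on horizontal lines

We use the Gale–Ryser theorem [10, 16] in this form. There is a $0$–$1$ matrix with row sums $a_1\ge\dots\ge a_k$ and with column sums at most $\rho_j$ if and only if $a_1+\dots+a_p\le\sum_j\min(\rho_j,p)$ for every $p\le k$.

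The set $W$ below has the triangular shape of Radon's interpolation sets [13].

**Lemma 12 (a set that forces degree $2k$).** *There are a set $W\subseteq\{1,\dots,r\delta\}\times\{1,\dots,k\}$ and a number $\eta>0$ with the following properties.*

(a) *The line $u_1=j$ contains at most $\lfloor\nu_j/2\rfloor$ points of $W$.*

(b) *If $q\in P$ is nonzero and nonnegative on $\mathbb R^2$, and has a complex zero within distance $\eta$ of each point of $W$, then $\deg q\ge2k$.*

*Proof.* The case $k=0$ is trivial. By (1), $k\le r\delta$. For $0\le a\le k$ put
$$\psi(a)=\sum_{j>a}\lambda_j-(k-a)(k-a+1).$$
The increments $\psi(a)-\psi(a-1)=2(k-a+1)-\lambda_a$ are non-increasing, because $\lambda_a-\lambda_{a+1}\le2$. Moreover $\psi(0)=N-k(k+1)\ge0$ and $\psi(k)\ge0$. So $\psi\ge0$.

Put $\rho_j=\lfloor\nu_j/2\rfloor$. The tail sums of $\nu$ dominate those of $\lambda$, and at most one $\nu_j$ is odd. Since $(k-a)(k-a+1)$ is even, we obtain
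$$\sum_{j>a}\rho_j\ge\sum_{a<j\le k}(k+1-j)\qquad\text{for every }a\ge0.$$
Given $p\le k$, let $a$ be the number of indices with $\rho_j\ge p$. Then
$$\sum_j\min(\rho_j,p)=ap+\sum_{j>a}\rho_j\ge\sum_{j=1}^k\min(k+1-j,p)=\sum_{i=1}^p(k+1-i).$$
By the Gale–Ryser theorem, there is a set $W$ that satisfies (a) and has exactly $k+1-i$ points on the line $u_2=i$.

Let $q\ge0$ have degree less than $2k$ and vanish on $W$. On the line $u_2=1$ it has $k$ multiple zeros, so it vanishes on that line. Since $q\ge0$, it is divisible by $(u_2-1)^2$. The quotient is nonnegative, has degree less than $2(k-1)$, and vanishes on the other rows of $W$. By induction, $q=0$.

If no $\eta$ satisfied (b), we could take counterexamples with $\eta\to0$ and coefficient vectors of norm one. A limit would be a nonzero nonnegative polynomial of degree less than $2k$ vanishing on $W$, which we have just excluded. ∎

**Theorem 13 (extremal matrices).** *For all $r,\delta\ge1$ there is a real $(r+1)\times r$ matrix of ternary forms of degree $\delta$ with the following properties. Its rank drops below $r$ at exactly $N$ points of $\mathbb P^2(\mathbb C)$. None of them is real if $N$ is even, and exactly one is real if $N$ is odd. Every nonzero nonnegative real form that vanishes at the non-real ones has degree at least $2k$.*

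*Proof.* Take $W$ and $\eta$ from Lemma 12. On each line $u_1=j$, choose $\lfloor\nu_j/2\rfloor$ distinct pairs of non-real conjugate points, so that each point of $W$ has a pair within distance $\eta/2$. This is possible by Lemma 12(a). If $N$ is odd, add one real point on the last line.

A small change in the real parts ensures the condition of Lemma 10. We can therefore apply Lemma 11. We take neighbourhoods of radius less than $\eta/2$, such that those of the non-real points contain no real point. The resulting rank-drop set is invariant under conjugation, so it has the stated number of real points. It has a non-real point within distance $\eta$ of each point of $W$. Lemma 12(b), applied to the dehomogenization of the form, finishes the proof. ∎

*Proof of Theorem 3.* The upper bound is Theorem 8. For the lower bound, take the matrix of Theorem 13. Choose real coordinates in which the line at infinity contains the real rank-drop point, if there is one, and none of the others. The dehomogenized matrix $A$ has $\mathcal E(A)=\emptyset$.

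The denominator $q$ of a faithful inverse has no real zero, so we may take it positive, and its degree is even. Its homogenization is nonnegative and, by Lemma 2(b), vanishes at all the non-real rank-drop points. Hence $\deg q\ge2k$. ∎

## 5. Algorithm

Theorem 8 reduces the search for the denominator to one semidefinite feasibility problem whose size is known in advance.

**Algorithm 1.** FaithfulInverse$(A)$

**Input:** $A\in\mathbb Q[u_1,u_2]^{m\times n}$ of degree at most $\delta$, with rank $r\ge1$ at every point of $\mathbb R^2$.

**Output:** an inner inverse over $\mathbb Q(u_1,u_2)$ without real poles, with denominator of degree at most $2k(r,\delta)$.

1. Compute the minors and their positive greatest common divisor $c_0$. Let $\mathfrak a$ be the ideal generated by the quotients, and put $\kappa=k-\frac12\deg c_0$.
2. Reduce $v_\kappa^{\mathsf T}Gv_\kappa$ modulo $\mathfrak a$, with $G$ an unknown symmetric matrix. Equating the remainder to zero gives linear equations in $G$.
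3. Find a rational positive definite solution $G$, and put $q=c_0v_\kappa^{\mathsf T}Gv_\kappa$.
4. Write $q=\sum\omega_{IJ}\det A[I,J]$, form $Y$ by (3), and **return** $Y/q$.

By Theorem 8, the equations of step 2 have a real positive definite solution. They have rational coefficients, and positive definiteness is an open condition, so step 3 can be carried out. Lemma 2(a) shows that the output is correct. We make no claim about running time.

## 6. Application to elliptic systems

Let $A$ now be a real $m\times r$ matrix of ternary forms of degree $\delta$. It defines a system $A(\partial)v=0$ of order $\delta$ for $r$ unknown functions on $\mathbb R^3$. The system is *elliptic* if $A(\xi)$ is injective for every real $\xi\ne0$. The components of a solution then satisfy the scalar elliptic equation with symbol $\det(A^{\mathsf T}A)$, whose order is $2r\delta$.

**Corollary 14 (reduction to a scalar equation).** *Let $r\ge4$. For every such elliptic system there are real homogeneous operators $Y(\partial)$ and $q(\partial)$, with $q(\partial)$ scalar, elliptic and of order $2k(r,\delta)$, such that*
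$$Y(\partial)A(\partial)=q(\partial)I.$$
*If $N$ is even, this order is optimal. For some elliptic system, no real homogeneous scalar elliptic operator with constant coefficients and of lower order annihilates all the smooth solutions.*

*Proof.* The first assertion is Theorem 9, since $A$ has full column rank. For the second, take the matrix of Theorem 13, which is elliptic when $N$ is even. If $\zeta$ is a rank-drop point and $A(\zeta)v_0=0$ with $v_0\ne0$, then the real and imaginary parts of $e^{\zeta\cdot x}v_0$ are solutions. So the symbol of an annihilating operator vanishes at $\zeta$. A real elliptic symbol in three variables has constant sign, and Theorem 13 bounds its degree from below. ∎

For first-order systems with twenty unknowns, for instance, the order falls from $40$ to $28$, and $28$ cannot be improved in general.

## 7. Conclusions and future work

We have determined the worst-case degree of a denominator without superfluous real poles in several settings. In one parameter, the degree $r\delta$ of Cramer's rule is enough. In two parameters with constant real rank, the exact value is $2k(r,\delta)$, which is asymptotic to $\sqrt2\,r\delta$ for large rank. With real rank drops in two parameters, or with constant real rank in $3r$ parameters and $\delta\ge2$, the Moore–Penrose bound $2r\delta$ is optimal.

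The main case left open is constant real rank with a fixed number $\ell\ge3$ of parameters and large $r$. Proposition 4(b) with $r=1$ shows that the formula of Theorem 3 already fails for $\ell=3$. Our results place the asymptotic factor between $\sqrt2$ and $2$, but do not determine it. We also do not know whether the numerator bound of Theorem 9 holds without the assumption at infinity.

## References

[1] A. Arroyo-Rabasa, J. Simental, An elementary approach to the homological properties of constant-rank operators, arXiv:2107.05098.

[2] R. B. Bapat, K. P. S. Bhaskara Rao, K. M. Prasad, Generalized inverses over integral domains, Linear Algebra Appl. 140 (1990) 181–196.

[3] K. P. S. Bhaskara Rao, On generalized inverses of matrices over integral domains, Linear Algebra Appl. 49 (1983) 179–189.

[4] G. Blekherman, J. Gouveia, J. Pfeiffer, Sums of squares on the hypercube, arXiv:1402.4199.

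[5] G. Blekherman, R. Sinn, G. G. Smith, M. Velasco, Nonnegativity certificates on real algebraic surfaces, arXiv:2409.08834.

[6] G. Blekherman, G. G. Smith, M. Velasco, Sharp degree bounds for sum-of-squares certificates on projective curves, arXiv:1605.08330.

[7] H. P. Decell, An application of the Cayley–Hamilton theorem to generalized matrix inversion, SIAM Rev. 7 (1965) 526–528.

[8] D. Eisenbud, Commutative Algebra with a View Toward Algebraic Geometry, Springer, 1995.

[9] G. Ellingsrud, Sur le schéma de Hilbert des variétés de codimension 2 dans $\mathbf P^e$ à cône de Cohen–Macaulay, Ann. Sci. École Norm. Sup. 8 (1975) 423–431.

[10] D. Gale, A theorem on flows in networks, Pacific J. Math. 7 (1957) 1073–1082.

[11] C. Okonek, M. Schneider, H. Spindler, Vector Bundles on Complex Projective Spaces, Birkhäuser, 1980.

[12] R. Penrose, A generalized inverse for matrices, Proc. Cambridge Philos. Soc. 51 (1955) 406–413.

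[13] J. Radon, Zur mechanischen Kubatur, Monatsh. Math. 52 (1948) 286–300.

[14] B. Raiţă, Potentials for $\mathcal A$-quasiconvexity, arXiv:1803.01040.

[15] L. G. Roberts, M. Roitman, On Hilbert functions of reduced and of integral algebras, J. Pure Appl. Algebra 56 (1989) 85–104.

[16] H. J. Ryser, Combinatorial properties of matrices of zeros and ones, Canad. J. Math. 9 (1957) 371–377.

[17] J. Sendra, Effective computation of Moore–Penrose inverses over fields of rational functions by specializations, arXiv:2610.08676.
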